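# Burst-Limited Energy Harvesting Transmission Under a Temperature Constraint: NP-Hardness and Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study offline throughput maximization for an energy harvesting transmitter that may use at most $N$ bursts. A processing cost drains its battery, and its transmit power drives a temperature that must stay below a limit. Baknina, Ozel and Ulukus solve the case of one energy arrival and two bursts by searching over the switching times. We show that, when the arrivals and $N$ are part of the input, the problem is NP-hard for every fixed positive rational choice of the thermal constants and the processing cost. We also give a fully polynomial-time approximation scheme. Under the exponential time hypothesis, its polynomial dependence on the inverse error cannot be made subpolynomial.**

## I. INTRODUCTION

A transmitter with a processing cost saves energy by switching off. If it also has a temperature limit, the placement of its silent periods matters. Baknina, Ozel and Ulukus [1] introduced this scheduling problem along with two other thermal effects. They formulate the other two for multiple energy arrivals. For the processing cost, they allow one arrival and two bursts, and search over the switching times. This paper asks how far that solution can be extended.

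The neighboring problems are convex. This holds for a peak temperature constraint without processing cost [2], [3], and for processing cost without a temperature constraint [4]–[6]. One might therefore expect an efficient water-filling solution for the combined problem.

First, we rule this out unless P = NP. With multiple arrivals and a burst limit $N$ given in the input, the problem is NP-hard for every fixed positive rational choice of the device constants. The channel is static and the battery is unlimited. Under the exponential time hypothesis (ETH), the exponent in the running time of a high-precision algorithm cannot be $o(N)$.

Next, we compute a feasible policy within a factor $1-\delta$ of optimal in time polynomial in the input length, $N$ and $1/\delta$. The hardness thus concerns high precision. Under ETH, the power of $1/\delta$ cannot be replaced by $(1/\delta)^{o(1)}$.

The closest complexity results concern job scheduling. Speed scaling with a sleep state is NP-hard [7], even for a fixed power function [8], and has a fully polynomial-time approximation scheme [9]. The idea of encoding a subset by the choice of sleep periods comes from [7]. That hardness needs nested job windows, since the problem with agreeable deadlines is polynomial [10]. Thermal scheduling is NP-hard with discrete speed levels [11] or indivisible jobs [12], and [11] also gives an approximation scheme. Our problem has no jobs, one deadline and a continuous power level, so these reductions do not apply. We obtain the subset-sum structure from a second-order perturbation of a water-filling solution. Our algorithm uses rounded dynamic programming in the tradition of [13], [11].

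## II. MODEL AND PROBLEM FORMULATION

Let $0=s_0<\dots<s_K=D$. Epoch $k$ is $I_k=[s_{k-1},s_k)$ and has length $\ell_k$. Energy $E_k\ge0$ enters an unlimited battery at its start. All arrivals are known in advance.

A policy consists of an on-set $S\subseteq[0,D]$ and a power $p(t)\ge0$ that vanishes outside $S$. With processing cost $\epsilon$, it consumes $e_k=\int_{S\cap I_k}(p+\epsilon)\,dt$ in epoch $k$. The temperature obeys
$$T'=ap-b(T-T_e),\qquad T(0)=T_e. \tag{1}$$
As in [1, Section IV], the processing cost does not enter (1). Omitting the factor $1/2$ in the rate, the problem is
$$\begin{aligned}V=\sup_{S,p}\ &\int_S\log(1+p)\,dt\\ \text{s.t. }\ &\textstyle\sum_{j\le k}e_j\le\sum_{j\le k}E_j\ \ \forall k,\qquad T(t)\le T_c\ \ \forall t,\\ &S\text{ is a union of at most }N\text{ intervals.}\end{aligned}\tag{2}$$
Problem (5) of [1] is the case $K=1$, $N=2$. We first dispose of the degenerate devices.

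**Lemma 1** *If $\epsilon=0$, $a=0$, $b=0$ or $T_c=\infty$, then $V$ does not depend on $N\ge1$, and (2) reduces to a convex problem.*

**Proof:** If $\epsilon=0$, take $S=[0,D]$. In the other cases the temperature constraint is void or only bounds $\int p$. Slide the bursts to the right until they form one interval ending at $D$. This preserves the throughput and $\int p$, and only delays consumption. Hence the burst limit can be dropped. With on-time $\tau_k$ and transmit energy $r_k$ in epoch $k$, we then maximize the concave function $\sum_k\tau_k\log(1+r_k/\tau_k)$ under linear constraints. ∎

From now on, $a$, $b$, $\epsilon$ and $T_c-T_e$ are positive rationals. Multiply all times and energies by $b$, which only scales $V$, and put $x=b(T-T_e)/a$. The thermal model becomes
$$x'=p-x,\qquad x(0)=0,\qquad x\le x_c:=b(T_c-T_e)/a.\tag{3}$$
In particular, every feasible policy satisfies
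$$H:=\int_0^De^tp\,dt\le x_ce^D.\tag{4}$$

Let $L$ be the input length, with rational data in binary and $N$ in unary. A *$\delta$-approximation* of $V$ is a number in $[(1-\delta)V,V]$.

## III. COMPUTATIONAL HARDNESS: PROBLEM IN (2)

We reduce from $m$-SUM. Its input consists of positive integers $w_1,\dots,w_n\le W$, $w_*\le nW$ and $m\le n$. It asks whether some $J\subseteq\{1,\dots,n\}$ has $|J|=m$ and $\sum_{k\in J}w_k=w_*$. This is subset sum with prescribed cardinality, which is NP-hard.

We build $n$ short epochs followed by one long epoch in which the temperature reaches its limit. Each short epoch has a small energy deficit. The transmitter can cover it by lowering its power, or by pausing at the cost of one more burst. After energy and heat are charged at their Lagrange prices, all pauses bring the same gain. However, a pause in epoch $k$ frees processing energy for transmission, and so adds heat nearly proportional to $w_k$. Missing a prescribed total of added heat then incurs a quadratic loss.

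Throughout this section, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\epsilon$ and $x_c$. The rational constant $c>0$ is sufficiently small in terms of these two parameters.

### A. Construction of the Energy Arrivals

Set $K=n+1$, $N=m+1$, and
$$\eta=\frac{c}{nW^2},\qquad \sigma=\eta^7,\qquad \ell_k=\eta^2w_k^2\quad(k\le n).$$
Then $s_n\le c\eta$ and $\eta nW\le c$.

For $0<y\le1$, define
$$\psi(y)=\max_{p\ge0}\,[\log(1+p)-yp]=y-1-\log y.$$
The maximizer is $p=1/y-1$, and $\psi'=-p$, $\psi''=(1+p)^2$.

Let $\mu=1/(6(1+x_c))$. For $t\in[0,1]$, let $\lambda(t)\in(0,1-\mu e^t)$ solve
$$\psi(\lambda+\mu e^t)=\epsilon\lambda.$$
The difference of the two sides is strictly decreasing in $\lambda$ and changes sign, so the root exists and is unique. Put $P(t)=1/(\lambda(t)+\mu e^t)-1$. Implicit differentiation gives $\lambda'=-\mu e^tP/(P+\epsilon)$. By compactness, $\lambda$, $P$ and $-\lambda'$ lie between positive constants.

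Set $\lambda_k=\lambda(s_k)$ for $k\le n$, and $\lambda_{n+1}=0$. On epoch $k$, define the reference power and the net value of being on:
$$q(t)=\frac1{\lambda_k+\mu e^t}-1,\qquad g(t)=\psi(\lambda_k+\mu e^t)-\epsilon\lambda_k.$$
Until $D$ is chosen, the formulas for $k=n+1$ apply on $[s_n,1]$. Within each epoch, $g'=-\mu e^tq$. The definitions give the following facts:

- Everywhere, $\Omega(1)\le q\le1/\mu-1$.
- For $k\le n$, we have $g(s_k^-)=0$, $g(t)=\Omega(s_k-t)$ on $I_k$, and $\lambda_k-\lambda_{k+1}=\Omega(\eta^2)$.
- On the last epoch, $q\ge1+2x_c$ and $g=\Omega(1)$.

For $k\le n$, define
$$\alpha_k=P(s_k)+\epsilon,\qquad \beta_k=P(s_k)e^{s_k},\qquad \gamma_k=\mu\beta_k,$$
$$C_k=\int_{I_k}(1+q)^2dt,\qquad M_k=\frac1{C_k}\int_{I_k}e^t(1+q)^2dt,$$
$$\rho_k=\sqrt{\gamma_k+\alpha_k^2/C_k},\qquad d_k=\frac{C_k\rho_k}{\alpha_k},\qquad B_k=\frac{\alpha_kM_k-\beta_k}{\rho_k}.$$
Also let
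$$\kappa=\frac{\epsilon(1+P(0))}{P(0)+\epsilon},\qquad B_*=\kappa\eta w_*,\qquad h=\sum_{k\le n}d_kM_k-B_*.$$
The energy arrivals are
$$E_k=\int_{I_k}(q+\epsilon)\,dt-\sigma d_k\quad(k\le n),\qquad E_{n+1}=1/\mu+\epsilon,\tag{5}$$
and the deadline is determined by
$$x_ce^D=\int_0^De^tq\,dt-\sigma h.\tag{6}$$
We round these real numbers in Section III-D.

**Lemma 2** *The energies in (5) are positive. Equation (6) has a unique root $D\in(s_n,1)$, and $D-s_n=\Omega(1)$. Moreover, $C_k=\Omega(\eta^2)$, $d_k^2=O(C_k)$, and*
$$\sum_{k\le n}|B_k-\kappa\eta w_k|=O(c^2\eta).\tag{7}$$

**Proof:** On $[0,s_n)$ we have $q=P(0)+O(s_n)$. Therefore, up to factors $1+O(s_n)$,
$$C_k\simeq(1+P(0))^2\eta^2w_k^2,\qquad \rho_k\simeq\frac{P(0)+\epsilon}{\sqrt{C_k}},\qquad d_k\simeq\sqrt{C_k},\qquad \alpha_kM_k-\beta_k\simeq\epsilon.$$
Hence $B_k=\kappa\eta w_k(1+O(s_n))$, and summing gives (7). We also get $\sigma d_k=O(\eta^6\ell_k)$, so $E_k>0$, and $h=O(1)$.

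Let $f(D)$ be the right side of (6) minus the left side. Then $f(s_n)=-x_c+O(\eta)$. On $[s_n,1]$, the derivative $f'(D)=1/\mu-(1+x_c)e^D$ lies between $3(1+x_c)$ and $6(1+x_c)$. The claims about $D$ follow. ∎

### B. An Auxiliary Quadratic Problem

We will perturb the energy prices by $\sigma u_k$, with $u_{n+1}=0$, and the heat price by $\sigma v$. Write $z(t)=u_k+ve^t$ on $I_k$, and $y_k=\alpha_ku_k+\beta_kv$. For $J\subseteq\{1,\dots,n\}$, let
$$Q_J(u,v)=\frac12\int_0^D(1+q)^2z^2dt-\sum_{k\le n}d_ku_k-hv+\sum_{k\in J}\frac{y_k^2}{2\gamma_k}.$$
Define
$$Q_0=-\sum_{k\le n}\frac{d_k^2}{2C_k},\qquad \Gamma=\frac{D-s_n}{\mu^2}+\sum_{k\le n}\int_{I_k}(1+q)^2(e^t-M_k)^2dt,$$
and put $B_J=\sum_{k\in J}B_k$ and $\Gamma_J=\Gamma+\sum_{k\in J}B_k^2$. By Lemma 2, $Q_0=O(n)$, $\Gamma$ lies between positive constants, and $\Gamma\le\Gamma_J\le(1+O(c))\Gamma$.

**Lemma 3** *The minimum of $Q_J$ is $Q_0+F(J)$, where*
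$$F(J)=\frac{|J|}2-\frac{(B_J-B_*)^2}{2\Gamma_J}.\tag{8}$$
*At the minimizer, $|v|\le1$, $u_k=O(1/\eta)$ for all $k$, and $y_k>0$ for $k\in J$.*

**Proof:** Substitute $u_k=d_k/C_k-M_kv+\zeta_k$. Then $y_k=\rho_k(1-B_kv)+\alpha_k\zeta_k$. Since $(1+q)e^t=1/\mu$ on the last epoch,
$$Q_J=Q_0+B_*v+\frac{\Gamma v^2}2+\sum_{k\le n}\frac{C_k\zeta_k^2}2+\sum_{k\in J}\frac{y_k^2}{2\gamma_k}.$$
For $k\notin J$, the best $\zeta_k$ is zero. For $k\in J$, it is
$$\zeta_k=-\frac{\alpha_k(1-B_kv)}{C_k\rho_k},\qquad\text{which gives}\qquad y_k=\frac{\gamma_k(1-B_kv)}{\rho_k}.$$
The two terms indexed by $k$ then sum to $(1-B_kv)^2/2$. We are left with
$$Q_0+|J|/2+(B_*-B_J)v+\Gamma_Jv^2/2.$$
This is minimized at $v=(B_J-B_*)/\Gamma_J=O(c)$, with value $Q_0+F(J)$.

At this point $1/2\le1-B_kv\le2$, so $y_k>0$ for $k\in J$. Both $d_k/C_k$ and $\zeta_k$ are $O(C_k^{-1/2})=O(1/\eta)$. ∎

### C. Characterization of the Optimal Throughput

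Fix $J$, and let $(u,v)$ minimize $Q_J$. Put $\tilde\lambda_k=\lambda_k+\sigma u_k$ and $\tilde\mu=\mu+\sigma v$. Define $\tilde q$ and $\tilde g$ as $q$ and $g$ were defined, using these prices. By the definition of $\psi$, every policy satisfies
$$\int_S\log(1+p)\,dt=\sum_k\tilde\lambda_ke_k+\tilde\mu H+\int_S\tilde g\,dt-\int_S\Delta\,dt,\tag{9}$$
where $0\le\Delta\le(p-\tilde q)^2/2$. The upper bound holds because the second derivative of $\log(1+p)$ is at least $-1$.

The prices have moved by only $O(\eta^6)$. Hence $\tilde\mu>0$ and $\tilde\lambda_1>\dots>\tilde\lambda_{n+1}=0$. For a feasible policy, summation by parts gives $\sum_k\tilde\lambda_ke_k\le\sum_k\tilde\lambda_kE_k$. Together with (4), this yields
$$\int_S\log(1+p)\,dt\le\sum_k\tilde\lambda_kE_k+\tilde\mu x_ce^D+\int_S\tilde g\,dt.\tag{10}$$
The same bound holds with the unperturbed prices. Define
$$\Phi=\sum_k\lambda_kE_k+\mu x_ce^D+\int_0^Dg\,dt,\qquad V_J=\Phi+\sigma^2\bigl(Q_0+F(J)\bigr).$$
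Note that $\Phi$ lies between positive constants.

**Lemma 4** *The function $\tilde g$ is positive on the last epoch. For $k\le n$, the set $G_k=\{t\in I_k:\tilde g(t)<0\}$ is empty or is an interval ending at $s_k$. It has length $O(\eta^6)$ and lies in the second half of $I_k$. For $k\in J$,*
$$|G_k|=\sigma y_k/\gamma_k+O(\eta^{12}).\tag{11}$$
*With $S_J=[0,D]\setminus\bigcup_{k\in J}G_k$, we have*
$$\sum_k\tilde\lambda_kE_k+\tilde\mu x_ce^D+\int_{S_J}\tilde g\,dt=V_J+O(\eta^{17}).\tag{12}$$

**Proof:** All arguments of $\psi$ stay in a fixed compact subset of $(0,1)$, and $\sigma z=O(\eta^6)$. Taylor's theorem gives, on $I_k$,
$$\tilde q=q-\sigma(1+q)^2z+O(\eta^{12}),\tag{13}$$
$$\tilde g=g-\sigma(qz+\epsilon u_k)+\tfrac12\sigma^2(1+q)^2z^2+O(\eta^{18}).\tag{14}$$
Positivity on the last epoch follows.

For $k\le n$, the slope $\tilde g'=-\tilde\mu e^t\tilde q$ is at most a negative constant, and $\tilde g(s_k^-)=-\sigma y_k+O(\eta^{12})=O(\eta^6)$. Since $\ell_k\ge\eta^2$, this gives the stated form of $G_k$. On $G_k$ the slope is $-\gamma_k+O(\eta^6)$. For $k\in J$ we have $y_k>0$, so we obtain (11) and
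$$-\int_{G_k}\tilde g\,dt=\frac{\sigma^2y_k^2}{2\gamma_k}+O(\eta^{18}).\tag{15}$$

By (5) and (6),
$$\sum_k(\tilde\lambda_k-\lambda_k)E_k+(\tilde\mu-\mu)x_ce^D=\sigma\sum_k\int_{I_k}(qz+\epsilon u_k)\,dt-\sigma^2\Bigl(\sum_{k\le n}d_ku_k+hv\Bigr).$$
Add the integral of (14) over $[0,D]$, and add (15) for each $k\in J$. The first-order terms cancel. The left side of (12) therefore equals $\Phi+\sigma^2Q_J(u,v)+O(n\eta^{18})$. Lemma 3 and $n\le1/\eta$ complete the proof. ∎

Call a policy *regular* if $S$ meets the open first half of every epoch. Its *pattern* is the set of $k\le n$ for which the second half of $I_k$ is not contained in $S$. The next lemma bounds all feasible policies, however far they are from the reference power.

**Lemma 5** *A feasible policy that is not regular has throughput at most $V_\emptyset-\Omega(\eta^4)$. A regular feasible policy with pattern $J$ has $|J|\le m$ and throughput at most $V_J+O(\eta^{17})$.*

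**Proof:** We have $g\ge0$ everywhere, and its integral over the first half of any epoch is $\Omega(\eta^4)$. For a policy that is not regular, (10) with the unperturbed prices thus gives the bound $\Phi-\Omega(\eta^4)$. Since $V_\emptyset=\Phi+O(n\sigma^2)=\Phi+O(\eta^{13})$, the first claim follows.

For a regular policy, choose $t_k\in S$ in the open first half of each epoch. For every $k\in J$, some point between $t_k$ and $t_{k+1}$ lies outside $S$. Hence $S$ has at least $|J|+1$ components, and $|J|\le N-1=m$.

Now use the prices associated with $J$. For $k\notin J$ we have $G_k\subseteq S$. Thus $\tilde g\ge0$ on $S_J\setminus S$, while $\tilde g<0$ on $S\setminus S_J$. It follows that $\int_S\tilde g\le\int_{S_J}\tilde g$. Apply (10) and (12). ∎

**Lemma 6** *For every $J$ with $|J|\le m$, some feasible policy has throughput $V_J+O(\eta^{17})$.*

**Proof:** Start with power $\tilde q$ on $S_J$, which has at most $m+1$ components. On $G_k$ we have $\tilde q+\epsilon=\alpha_k+O(\eta^6)$ and $e^t\tilde q=\beta_k+O(\eta^6)$. Equations (5), (6), (11) and (13) then give
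$$e_k-E_k=-\sigma\frac{\partial Q_J}{\partial u_k}+O(\eta^{12})\quad(k\le n),\qquad H-x_ce^D=-\sigma\frac{\partial Q_J}{\partial v}+O(n\eta^{12}).$$
The derivatives vanish at the minimizer.

For each $k\le n$, add a constant to the power on $S_J\cap I_k$ so that $e_k=E_k$. This constant is $O(\eta^{12}/\ell_k)=O(\eta^{10})$, and it changes $H$ by $O(\eta^{12})$. Then add a constant of size $O(\eta^{11})$ on the last epoch so that $H=x_ce^D$.

The resulting power lies in $(0,1/\mu]$ on $S_J$, and exceeds $x_c$ on the last epoch. Hence $e_{n+1}\le E_{n+1}$, and energy causality holds. On $[0,s_n]$ we have $x\le s_n/\mu<x_c$. On the last epoch, $e^t(x-x_c)$ has derivative $e^t(p-x_c)>0$ and vanishes at $D$. So $x\le x_c$ at all times.

Finally, $\int_{S_J}\Delta=O(\eta^{20})$. Equations (9) and (12) give the stated throughput. ∎

Lemmas 5 and 6 show that
$$V=\Phi+\sigma^2\Bigl(Q_0+\max_{|J|\le m}F(J)\Bigr)+O(\eta^{17}).\tag{16}$$

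### D. The Reduction

**Theorem 1** *Fix positive rationals $a$, $b$, $\epsilon$ and $T_c-T_e$. From an $m$-SUM instance, one can construct in polynomial time a rational instance of (2) with $K=n+1$ and $N=m+1$, together with rationals $R>0$ and $\delta=\Omega((nW^2)^{-16})$. If the $m$-SUM instance has a solution, then $V\ge R$. Otherwise, $V<(1-\delta)R$.*

**Proof:** For small $c$, the sum in (7) is at most $\kappa\eta/4$, and $\Gamma_J\le2\Gamma$. If $J$ is a solution, then $|B_J-B_*|\le\kappa\eta/4$, so
$$F(J)\ge\frac m2-\frac{2\kappa^2\eta^2}{64\Gamma}.$$
If $|J|=m$ and $J$ is not a solution, then $|B_J-B_*|\ge3\kappa\eta/4$, so
$$F(J)\le\frac m2-\frac{9\kappa^2\eta^2}{64\Gamma}.$$
The latter bound also holds for $|J|<m$, since then $F(J)\le(m-1)/2$.

Now round $D$ and each $E_k$ up to a rational, by at most $\eta^{18}$. This cannot decrease $V$. The added energy increases the bound (10) by $O(n\eta^{18})$. The total energy is $O(1)$, so by Jensen's inequality the added time carries throughput $O(\eta^{18}\log(1/\eta))$. Thus (16) remains valid.

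Put $\chi=\kappa^2\eta^{16}/(64\Gamma)$ and $V_*=\Phi+\sigma^2(Q_0+m/2)$. For small $c$, the error in (16) is at most $\chi$. Hence $V\ge V_*-3\chi$ if a solution exists, and $V\le V_*-8\chi$ otherwise. Choose a rational $R\in[V_*-4\chi,V_*-3\chi]$. Choose $\delta$ to be a constant rational multiple of $\eta^{16}$ with $0<\delta R\le\chi$.

It remains to compute these numbers. The roots $\lambda_k$ and $D$ are found by bisection on functions whose derivatives are bounded above and away from zero in magnitude. Each integrand is analytic and uniformly bounded in the complex disc of radius $3/2$ about the start of its epoch. Epochs have length at most one, so termwise integration converges geometrically. All divisors are $\Omega(\eta^2)$. Therefore $O(\log(1/\eta))$ bits of working precision suffice, and the time is polynomial in $n$ and $\log W$. ∎

ETH asserts that 3-SAT on $r$ variables cannot be solved in time $2^{o(r)}$. Pătraşcu and Williams [14] proved that, under ETH, $m$-SUM on $n$ numbers of $O(m\log n)$ bits, with $m<n^{0.99}$, cannot be solved in time $n^{o(m)}$. Their zero-sum formulation becomes ours after a common shift of the numbers.

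**Corollary 1** *Fix positive rationals $a$, $b$, $\epsilon$ and $T_c-T_e$.*

1. *Deciding whether $V\ge R$ is NP-hard. Unless P = NP, no algorithm computes a $\delta$-approximation in time $\mathrm{poly}(L,\log(1/\delta))$.*
2. *Under ETH, none does so in time $(L+\log(1/\delta))^{o(N)}$.*
3. *Under ETH, none does so in time $\mathrm{poly}(L)\,(1/\delta)^{o(1)}$.*

**Proof:** Comparing a $\delta$-approximation with $(1-\delta)R$ decides the $m$-SUM instance. The first claim follows from Theorem 1. When $W=n^{O(m)}$, we have $L+\log(1/\delta)=n^{O(1)}$, $1/\delta=n^{O(m)}$ and $N=m+1$. Either of the last two running times would then solve $m$-SUM in time $n^{o(m)}$. ∎

## IV. NEAR-OPTIMAL POLICIES: PROBLEM IN (2)

In this section we show that polynomial dependence on $1/\delta$ is achievable. The device constants may now be part of the input. Let $0<\delta<1$, assume $E:=\sum_kE_k>0$, and set
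$$\nu=1/\lceil20/\delta\rceil,\qquad Z=(2N+K)\nu^{-3},\qquad \xi=\nu/(4Z).$$

### A. Piecewise Constant Policies

A *piece* is an interval inside one epoch on which the transmitter is either off, or on with constant power. The temperature is monotone on each piece.

**Lemma 7** *Some feasible policy has at most $Z$ pieces, satisfies $x\le(1-\nu)x_c$, and has throughput at least $(1-8\nu)V$.*

**Proof:** Take a feasible policy with throughput at least $(1-\nu)V$. Cut time at the arrivals and the burst endpoints, giving at most $2N+K$ segments. Modify each on-segment according to its length $\Lambda$.

If $\Lambda\le\nu^{-2}$, divide the segment into $\nu^{-3}$ equal windows and average the power on each. The energy is unchanged, and the throughput does not decrease.

If $\Lambda>\nu^{-2}$, let $\bar p$ be the mean power. Integrating (3) gives $\bar p\Lambda\le x_c+x_c\Lambda$, so $\bar p\le(1+\nu)x_c$. Use power $\bar p/(1+\nu)$, except during the last $1/\nu$ time units, when the transmitter stays on with zero power. The energy does not increase. By concavity, at least a fraction $(1-\nu)^2$ of the throughput remains.

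Let $\hat x$ be the new temperature. We claim that, at the ends of all segments and windows,
$$\hat x\le e^\nu x+2\nu x_c\le(1+4\nu)x_c.$$
Off-segments preserve the first inequality. A window $[t_1,t_2]$ preserves it because its new contribution to the temperature is at most
$$\int_{t_1}^{t_2}p\,dt\le e^\nu\int_{t_1}^{t_2}e^{t-t_2}p\,dt.$$
On a long segment the new power is at most $x_c$. Thus $\hat x\le(1+4\nu)x_c\le 2x_c$ throughout that segment, and at its end $\hat x\le2x_ce^{-1/\nu}\le2\nu x_c$. This proves the claim. By monotonicity on pieces, $\hat x\le(1+4\nu)x_c$ everywhere.

Finally, multiply all powers by $1-5\nu$. The temperature is now at most $(1-\nu)x_c$. The throughput is at least $(1-\nu)^3(1-5\nu)V\ge(1-8\nu)V$. ∎

### B. Computing the Policy

Choose an epoch with $E_k>0$. Transmitting there with power $x_c$ shows that
$$V_{\rm low}:=\min\Bigl\{\ell_k,\frac{E_k}{x_c+\epsilon}\Bigr\}\frac{x_c}{1+x_c}\le V\le E.$$
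We run the procedure below for each $U=2^jV_{\rm low}\le E$, $j\ge0$. One of these polynomially many values satisfies $U\le V\le2U$.

Put $\ell_{\min}=\min\{\xi,(\xi U)^2/E\}$ and $p_{\min}=\nu U/D$. The allowed lengths are zero and the integer powers of $1-\xi$ in $[\ell_{\min}/2,D]$. The allowed power levels are zero and the integer powers of $1-\xi$ in $[p_{\min}/2,E/\ell_{\min}]$.

A *plan* assigns a nonempty list of pieces to each epoch. Each piece has an on/off label, an allowed length and an allowed power level, which is zero if the piece is off. There are at most $Z$ pieces and at most $N$ maximal runs of on-labels in total.

A plan becomes a policy by filling the unused time in each epoch. If the epoch has an off-piece, we lengthen that piece. Otherwise we call the epoch *solid* and append on-time with zero power.

We attach three counters to a plan. They start at zero, and a piece with length $\ell$ and power $p$ updates them as follows.

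- The *clock* increases by $\ell$, rounded up to a multiple of $\xi\ell_k/Z$. It is reset at the start of each epoch $k$.
- The *temperature counter* $X$ becomes $e^{-\ell}X+(1-e^{-\ell})p$, rounded up to a multiple of $\xi x_c$ with error at most $2\xi x_c$.
- The *data counter* increases by $\ell\log(1+p)$, rounded down to a nonnegative multiple of $\xi U$ with error at most $2\xi U$. It is capped at $2U$.

The permitted errors allow these updates to be computed by a fixed polynomial-time rule. A plan is *valid* if the clock never exceeds $\ell_k$ in epoch $k$, $X$ never exceeds $x_c$, and its policy satisfies energy causality.

**Lemma 8** *A valid plan gives a feasible policy whose throughput is at least its data counter. If $U\le V\le2U$, some valid plan has data counter at least $(1-\delta)V$.*

**Proof:** The filled time has zero power, so it only lowers later temperatures. By induction, $X$ bounds the true temperature at the end of each piece. Monotonicity on pieces gives $x\le x_c$ everywhere. Filling creates no additional burst, and the data counter is rounded down. This proves the first claim.

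For the second claim, round the pieces of Lemma 7, keeping their labels. A piece shorter than $\ell_{\min}$ receives zero length and zero power. Any other piece receives an allowed length $\ell'\in[(1-\xi)^2\ell,(1-\xi)\ell]$. Its power becomes zero if $p<p_{\min}$, and an allowed level in $[(1-\xi)p,p]$ otherwise.

No epoch consumes more energy than before. In particular, a solid epoch pays the processing cost $\epsilon\ell_k$ in both policies. The new lengths in epoch $k$ sum to at most $(1-\xi)\ell_k$, and rounding the clock adds at most $\xi\ell_k$.

Every piece satisfies $e^{-\ell'}-e^{-\ell}\le2\xi$. Indeed, the difference is at most $\ell_{\min}$ for a short piece, and at most $2\xi\ell e^{-\ell/2}$ for any other. The heating term $(1-e^{-\ell})p$ does not increase. So each piece adds at most $4\xi x_c$ to the excess of $X$ over the temperature in Lemma 7. Hence $X\le(1-\nu)x_c+4Z\xi x_c=x_c$, and the plan is valid.

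A short piece carried throughput at most $\ell\sqrt p\le\sqrt{\ell E}\le\xi U$. The pieces with $p<p_{\min}$ carried at most $\nu U$ together. Every other piece retains a fraction $(1-\xi)^3$ of its throughput. Including the rounding of the counter, the loss is at most
$$Z\xi U+\nu U+3\xi V+2Z\xi U\le3\nu V.$$
Since the cap is at least $V$, the data counter is at least $(1-11\nu)V\ge(1-\delta)V$. ∎

**Theorem 2** *For rational data with $a,b,\epsilon,T_c-T_e>0$, a feasible piecewise constant policy for (2) with throughput at least $(1-\delta)V$ can be computed in time $\mathrm{poly}(L,1/\delta)$.*

**Proof:** Build plans one piece at a time, declaring at the start of each epoch whether it is solid. The state records:

- the epoch, its declaration, and which labels have occurred in it;
- the numbers of pieces and on-runs so far, and the last label;
- the three counters.

There are polynomially many states and transitions, and they form an acyclic graph.

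Each piece costs energy $\ell p$. A solid epoch costs an additional $\epsilon\ell_k$, and each on-piece in any other epoch costs an additional $\epsilon\ell$. For each state, store the least energy needed to reach it. This is an exact rational of polynomial length. At the end of each epoch, discard states that contradict the declaration or violate energy causality.

Lower consumption never prevents a continuation, so this dynamic program finds a valid plan with the largest data counter. Return the plan with the largest counter over all $U$, and apply Lemma 8. ∎

## V. AN EXAMPLE

Apply the construction of Section III-A to $(w_1,w_2,w_3)=(2,3,4)$ and $w_*=5$. The four arrivals and the deadline do not depend on $N$. As $c\to0$, (7) and (8) give
$$F(J)=\frac{|J|}2-\frac{\kappa^2\eta^2}{2\Gamma}\Bigl[\Bigl(\sum_{k\in J}w_k-5\Bigr)^2+o(1)\Bigr].$$
For small $c$, Lemmas 5 and 6 determine the pattern of every feasible policy within $\eta^{17}$ of optimal. With two bursts the pattern is $\{3\}$, and with three bursts it is $\{1,2\}$. The best single pause is therefore abandoned when a second pause is allowed, so inserting pauses one at a time is not optimal.

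## VI. CONCLUSION

With multiple arrivals and a general burst limit, the processing cost problem of [1] is NP-hard for every fixed positive rational choice of the device constants, and it has a fully polynomial-time approximation scheme. The hard instances use closely spaced arrivals and a growing number of bursts. We make no hardness claim for a single arrival, for a fixed number of bursts, or for a model in which the processing power also produces heat.
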